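\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}

\title{A Short Proof of Calibration for\\ Computation-Aware Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computation-aware Gaussian processes (CAGPs) replace the exact linear solve in Gaussian process regression with a probabilistic linear solver, and add the solver's uncertainty to the posterior.
Hegde, Adil and Cockayne showed that a calibrated solver gives a calibrated CAGP, provided that its covariance does not depend on the data and that its mean satisfies a cross-covariance condition.
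Their proof computes the moments of the whitened error using the matrix inversion lemma.
We prove the theorem in a few lines: the CAGP error is the error of exact regression plus a linear image of the solver's error, and these two Gaussian vectors are independent.
The argument covers nonlinear solvers and singular covariances.
It also shows that the cross-covariance condition is redundant, and yields a converse.
\end{abstract}

\section{INTRODUCTION}

Gaussian process (GP) regression requires the solution of a linear system with one equation per observation, which is expensive for large datasets \citep{Rasmussen2006}.
The computation-aware GPs (CAGPs) of \citet{Wenger2022} solve this system only approximately, using a probabilistic linear solver (PLS), and enlarge the posterior covariance according to the uncertainty that the solver reports.

For the enlarged covariance to be useful it should be \emph{calibrated}: when the regression function is drawn from the prior, the error should have the distribution that the posterior says it has.
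The main result of \citet[Theorem~4]{Hegde2025} is that a CAGP inherits this property from its PLS, subject to two conditions.
The result is quoted in subsequent work \citep{Vyas2025,Hegde2026}, but the original proof is the only one we know of.
That proof whitens the error by the CAGP covariance, expands the inverse of this covariance by the matrix inversion lemma on the range of the PLS covariance, and then evaluates a mean, two variances and a cross-covariance.
A shorter route exists for Bayesian solvers with fixed search directions, for which the CAGP is an exact posterior given projected data \citep[Lemma~S1]{Wenger2024}, but it does not cover solvers such as Gauss-Seidel.

Our proof rests instead on a classical fact: the error of exact GP regression is independent of the data.
This is the fact behind Matheron's update rule (see \citealp[Theorem~1 and its proof]{Wilson2021}).
The splitting of the CAGP error and covariance into mathematical and computational parts is also known, from \citet{Wenger2022}, who used it in a worst-case analysis.
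What we add is the observation that these two ideas together give the calibration theorem.
A solver sees only the data, so its error is independent of the error of exact regression, however the solver works.

\subsection{Contributions}

\begin{itemize}[nosep]
\item We give a short, self-contained proof that a calibrated PLS induces a calibrated CAGP (Theorem~\ref{thm:main}).
\item We show that the cross-covariance condition of \citet{Hegde2025} follows from their other hypotheses (Corollary~\ref{cor:cross}).
\item We prove a converse: for a strictly positive definite kernel, calibration of the CAGP forces calibration of the PLS (Corollary~\ref{cor:converse}).
\end{itemize}

\subsection{Structure of the Paper}

Section~\ref{sec:background} fixes notation and recalls the definition of calibration.
Section~\ref{sec:results} states the results and compares the two proofs, and Section~\ref{sec:conclusion} closes with their limitations.
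All proofs are in Appendix~\ref{sec:proofs}.

\section{BACKGROUND} \label{sec:background}

\subsection{GP Regression}

Let $f \sim \mathcal{GP}(m_0,k)$ be observed at $d$ training points $X$ through
\begin{equation} \label{eq:model}
y = f(X) + \zeta, \qquad \zeta \sim \N(0,\sigma^2 I) \text{ independent of } f.
\end{equation}
For a finite set of test points $X'$, write
\[
G = k(X,X) + \sigma^2 I, \qquad V = k(X',X), \qquad K = k(X',X'), \qquad b = y - m_0(X).
\]
We assume that $G$ is invertible, as it is when $\sigma > 0$, or when $k$ is strictly positive definite and the training points are distinct.
With $v^\star = G^{-1}b$, the exact posterior for $f(X')$ has mean and covariance
\[
\bar m = m_0(X') + Vv^\star, \qquad \bar K = K - VG^{-1}V^\top .
\]

\subsection{Computation-Aware GPs}

A PLS for the system $Gv^\star = b$ is a measurable map from $b$ to a distribution describing $v^\star$.
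The solvers used in CAGPs start from the prior $\N(0,G^{-1})$ and return
\begin{equation} \label{eq:pls}
\N(\bar v, C), \qquad C = G^{-1} - D \succeq 0 .
\end{equation}
The mean $\bar v$ may be a nonlinear function of $b$, and $C$ may be singular.
Averaging the exact posterior over \eqref{eq:pls}, in place of $v^\star$, gives the CAGP posterior $\N(\tilde m,\tilde K)$ of \citet{Wenger2022}, where
\begin{equation} \label{eq:cagp}
\tilde m = m_0(X') + V\bar v, \qquad \tilde K = K - VDV^\top = \bar K + VCV^\top .
\end{equation}
We take \eqref{eq:cagp} as the definition of the CAGP.

\subsection{Calibrated Learning Procedures}

\citet{Hegde2025} work with the following Gaussian form of strong calibration.

\begin{definition}[{\citealp[Definitions~6 and~9]{Cockayne2021}}] \label{def:calib}
Draw an unknown vector $u^\star$ from the prior and the data from the data-generating model.
Consider a procedure that maps the data to $\N(\bar u,\Sigma)$, where $\Sigma$ does not depend on the data.
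Let the columns of $R$ and $N$ be orthonormal bases of the range and the null space of $\Sigma$.
The procedure is \emph{calibrated} if
\[
(R^\top \Sigma R)^{-\frac12} R^\top(\bar u - u^\star) \sim \N(0,I)
\qquad\text{and}\qquad
N^\top(\bar u - u^\star) = 0 \text{ almost surely.}
\]
\end{definition}

For the PLS, the unknown is $v^\star \sim \N(0,G^{-1})$ and the data are $b = Gv^\star$.
For the CAGP at $X'$, the unknown is $f(X')$ and the data are given by \eqref{eq:model}.

\section{CALIBRATION THROUGH INDEPENDENCE} \label{sec:results}

We begin by removing the whitening from Definition~\ref{def:calib}.
This reformulation is elementary and is not new; compare \citet[Section~4.1]{Reid2023}.

\begin{proposition} \label{prop:error}
The procedure in Definition~\ref{def:calib} is calibrated if and only if $u^\star - \bar u \sim \N(0,\Sigma)$.
\end{proposition}

Ranges and null spaces play no further role, and we can state the main result.

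\begin{theorem} \label{thm:main}
Let $f \sim \mathcal{GP}(m_0,k)$ be observed through \eqref{eq:model}.
Suppose that $D$ does not depend on $y$ and that the PLS \eqref{eq:pls} is calibrated for $\N(0,G^{-1})$.
Then the CAGP is calibrated at every finite test set $X'$; that is,
\[
f(X') - \tilde m \sim \N(0,\tilde K).
\]
\end{theorem}

The proof consists of checking the labels in the identity
\begin{equation} \label{eq:split}
f(X') - \tilde m
\;=\; \underbrace{f(X') - \bar m}_{\substack{\N(0,\bar K),\\ \text{independent of } b}}
\;+\; \underbrace{V(v^\star - \bar v)}_{\substack{\N(0,VCV^\top),\\ \text{a function of } b}}
\end{equation}
and adding the two covariances.

Theorem~4 of \citet{Hegde2025} has the same conclusion, under the further hypothesis that
\begin{equation} \label{eq:cross}
\Cov(f(X'),\bar v) = VG^{-1}\Cov(y,\bar v).
\end{equation}
It is therefore contained in Theorem~\ref{thm:main}.
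Their Corollary~5 verifies \eqref{eq:cross} for affine $\bar v$.
The next corollary shows that no verification is needed.

\begin{corollary} \label{cor:cross}
The hypotheses of Theorem~\ref{thm:main} imply \eqref{eq:cross}.
\end{corollary}

The first term of \eqref{eq:split} is Gaussian and independent of the second whether or not the PLS is calibrated.
It can therefore be cancelled, which gives a converse.

\begin{corollary} \label{cor:converse}
Suppose that $D$ does not depend on $y$.
The CAGP is calibrated at $X'$ if and only if $V(v^\star - \bar v) \sim \N(0,VCV^\top)$.
In particular, if $k(X,X)$ is invertible and the CAGP is calibrated at $X' = X$, then the PLS is calibrated.
\end{corollary}

\paragraph{Gauss-Seidel}
The motivating example of \citet{Hegde2025} can be checked directly.
Let $L$ be the lower triangular part of $G$, including the diagonal, and let $M = I - L^{-1}G$.
The iterates $v_0 = 0$, $v_j = Mv_{j-1} + L^{-1}b$ satisfy
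\[
v^\star - v_j = M^j v^\star \sim \N\bigl(0,\, M^jG^{-1}(M^j)^\top\bigr).
\]
This is the covariance that probabilistic Gauss-Seidel reports, so the solver is calibrated by Proposition~\ref{prop:error}, and its CAGP is calibrated by Theorem~\ref{thm:main}.
Calibration of such affine solvers is known from \citet{Cockayne2021} and, without a diagonalisability assumption, from \citet[Theorem~3.3]{Hegde2026}.

\paragraph{Nonlinear Solvers}
The original proof obtains Gaussianity of $f(X') - \tilde m$ by regarding it as a difference of Gaussian vectors.
That step needs joint Gaussianity, which holds for affine $\bar v$ but does not follow from the hypotheses in general.
For an artificial example, take $D = 0$, with $\bar v = 0$ when $\|b\| \le 1$ and $\bar v = 2G^{-1}b$ otherwise.
Then $v^\star - \bar v$ is $v^\star$ with its sign reversed on a symmetric set, so it has law $\N(0,G^{-1})$ and the solver is calibrated.
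Yet $\bar v$ is not Gaussian, since it vanishes with probability strictly between $0$ and $1$.
The identity \eqref{eq:split} covers such solvers, because it uses only the law of the error $v^\star - \bar v$.

\paragraph{Randomised Solvers}
Suppose that $\bar v$ also depends on a seed $\omega$ independent of $(f,\zeta)$, with $D$ fixed.
The first term of \eqref{eq:split} is then independent of $(b,\omega)$ and the second is a function of $(b,\omega)$, so the proof is unchanged.
If $D$ depends on $\omega$ too, as with random search directions, Theorem~\ref{thm:main} applies to each value of the seed for which the PLS is calibrated.

\section{CONCLUSION} \label{sec:conclusion}

A CAGP adds a computational covariance to a mathematical covariance, and this is calibrated because the corresponding errors are independent.
Arguing from independence removes the matrix inversion lemma, the full-rank argument for $\tilde K$ and the cross-covariance hypothesis from the proof.

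The restriction that remains is that $D$ does not depend on the data, which is part of Definition~\ref{def:calib} itself.
It excludes solvers based on conjugate gradients.
The two terms of \eqref{eq:split} are still independent for those solvers, which may help in studying them under weaker notions of calibration, such as the one used by \citet{Vyas2025}.

\appendix

\section{Proofs of Theoretical Results} \label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Since $[\,R \;\; N\,]$ is orthogonal and $\Sigma N = 0$, the matrix
\[
T = \begin{bmatrix} (R^\top\Sigma R)^{-\frac12}R^\top \\ N^\top \end{bmatrix}
\qquad\text{is invertible, with}\qquad
T\Sigma T^\top = \begin{bmatrix} I & 0 \\ 0 & 0 \end{bmatrix}.
\]
Definition~\ref{def:calib} thus says exactly that $T(\bar u - u^\star) \sim \N(0,T\Sigma T^\top)$.
Multiplying by $-T^{-1}$ gives the equivalent statement $u^\star - \bar u \sim \N(0,\Sigma)$.
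\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:model}, the vectors $h = f(X') - m_0(X')$ and $b$ are centred and jointly Gaussian, with $\Cov(h,h) = K$, $\Cov(h,b) = V$ and $\Cov(b,b) = G$.
Put $r = f(X') - \bar m = h - VG^{-1}b$.
Then $r$ and $b$ are also centred and jointly Gaussian, and
\[
\Cov(r,b) = V - VG^{-1}G = 0, \qquad \Cov(r,r) = \Cov(r,h) = K - VG^{-1}V^\top = \bar K .
\]
Hence $r \sim \N(0,\bar K)$ is independent of $b$.

Since $v^\star = G^{-1}b \sim \N(0,G^{-1})$, calibration of the PLS and Proposition~\ref{prop:error} show that $e = v^\star - \bar v$ has law $\N(0,C)$.
Being a function of $b$, the vector $e$ is independent of $r$.
Therefore
\[
f(X') - \tilde m = r + Ve \sim \N(0,\,\bar K + VCV^\top) = \N(0,\tilde K),
\]
and the CAGP is calibrated by Proposition~\ref{prop:error}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cross}]
The vector $\bar v = v^\star - e$ is square integrable and, as a function of $b$, is independent of $r$.
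So $0 = \Cov(r,\bar v) = \Cov(f(X'),\bar v) - VG^{-1}\Cov(y,\bar v)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:converse}]
The first paragraph of the proof of Theorem~\ref{thm:main} does not involve the PLS, so $r \sim \N(0,\bar K)$ is still independent of $e = v^\star - \bar v$.
For every real vector $t$, therefore,
\[
\mathbb{E}\exp\bigl(\mathrm{i}\,t^\top(f(X') - \tilde m)\bigr)
= \exp\bigl(-\tfrac12 t^\top\bar K t\bigr)\;\mathbb{E}\exp\bigl(\mathrm{i}\,t^\top Ve\bigr).
\]
By \eqref{eq:cagp}, the left side equals $\exp(-\frac12 t^\top\tilde K t)$ if and only if the last factor equals $\exp(-\frac12 t^\top VCV^\top t)$.
Characteristic functions determine laws, so the first claim follows from Proposition~\ref{prop:error}.
For the second, $V = k(X,X)$ is invertible, and so $Ve \sim \N(0,VCV^\top)$ implies $e \sim \N(0,C)$.
\end{proof}

\end{document}
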